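# Phase transition of semidefinite relaxations of the MLE in Gaussian tensor matching

Claude

*Autonomous unpublished manuscript*

This note asks how large a convex relaxation of the MLE must be in order to match two correlated Gaussian tensors of fixed order $m\ge2$. Hu (2022) proposed that the MLE recovers the hidden permutation when $\rho^2\ge C\log n/n^{m-1}$, with a proof for $m\le3$. The MLE, however, searches over $n!$ permutations. We show that for fixed $\varepsilon>0$ and $n^\varepsilon\le k\le n$, relaxations of size $n^k$ have their phase transition at
$$\rho^2\asymp\frac{\log n}{k^{m-1}}.$$
Above a constant multiple of this value, an explicit linear program recovers the permutation exactly. Below a smaller multiple, no semidefinite relaxation of that size is exact, even one designed after seeing one of the two tensors. In particular, size $(n!)^{\Omega(1)}$ is necessary at Hu's threshold. When $\rho^2$ is of smaller order than the displayed value, every optimal solution of the level-$k$ Sherali–Adams or sum-of-squares relaxation has vanishing overlap with a uniformly random hidden permutation. The main tool is a hypercontractive inequality for the negative part of a matrix polynomial.

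The results are unconditional and hold for every fixed $m\ge2$. The constants on the two sides are not matched. For $k=n^{o(1)}$ the bounds differ by up to a power of $\log n$, so polynomial-size relaxations are ruled out for $\rho^2\le(\log n)^{-m}$ but not for every $\rho=o(1)$. The negative results concern the optima of relaxations. They do not cover arbitrary algorithms or arbitrary post-processing.

## 1 Preliminaries

Throughout, $n$ is large, and $c,C>0$ denote constants that depend only on $m$.

**Higher-order correlated Wigner model.** An *edge* $\boldsymbol\omega$ is a multiset of $m$ elements of $[n]$. There are $N=\binom{n+m-1}{m}\asymp n^m$ edges. We identify a super-symmetric tensor with a vector in $\mathbb R^N$ and write $\mathcal A^\pi_{\boldsymbol\omega}=\mathcal A_{\pi\circ\boldsymbol\omega}$. The observations $(\mathcal A,\mathcal B)\sim pHCWM_{n,m}(\pi^*,\rho)$ satisfy
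$$\mathcal B=\rho\,\mathcal A^{\pi^*}+\sqrt{1-\rho^2}\,\mathcal Z,$$
where $\mathcal A,\mathcal Z$ are independent standard Gaussian vectors. For $0<\rho<1$, the MLE maximizes $\langle\mathcal A^\pi,\mathcal B\rangle$. Each edge is counted once here, as in the likelihood, whereas Hu sums over ordered tuples.

**Relaxations.** A set $K$ has *size at most $D$* if it is an affine image of $\{U\in\mathcal L:U\succeq0\}$, where $\mathcal L$ is an affine space of symmetric $D\times D$ matrices. Linear programs correspond to diagonal $U$. Write
$$h_K(z)=\sup_{v\in K}\langle v,z\rangle .$$
We call $K\subset\mathbb R^N$ a *relaxation* if it contains every $\mathcal A^\pi$. It is *exact* if $h_K(\mathcal B)=\langle\mathcal A^{\pi^*},\mathcal B\rangle$. The set $K$ may depend on $\mathcal A$, and it need not be symmetric or efficiently constructible.

**The local linear program.** For $m\le k\le n$, the Sherali–Adams polytope $P_k$ consists of the families $\mu=(\mu_V)$ indexed by the $k$-subsets $V\subset[n]$. Each $\mu_V$ is a probability distribution on injections $\phi:V\to[n]$, and $\mu_V,\mu_{V'}$ induce the same law on $V\cap V'$. Every permutation is a point of $P_k$, and $P_k$ has size at most $n^{2k}$. We use the following notions:

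1. $v(\mu)_{\boldsymbol\omega}=\mathbb E_\mu\mathcal A_{\phi\circ\boldsymbol\omega}$: the relaxed copy of $\mathcal A$;
2. $d_\mu=\sum_i\mathbb P_\mu(\phi(i)\ne\pi^*(i))$: the number of wrongly matched points;
3. $d^E_\mu=\sum_{\boldsymbol\omega}\mathbb P_\mu(\phi\circ\boldsymbol\omega\ne\pi^*\circ\boldsymbol\omega)$: the number of wrongly matched edges;
4. $\operatorname{ov}(\mu)=1-d_\mu/n$: the overlap with the truth.

The level-$k$ sum-of-squares relaxation has a moment matrix indexed by partial matchings with at most $k$ pairs. Its diagonal entries define a compact subset of $P_k$ that contains the permutations and has size at most $n^{3k}$.

**Two thresholds.** For $1\le k\le n$, put
$$\rho_k^+=\sqrt{\frac{\log n}{k^{m-1}}},\qquad \gamma=\frac{\log(k\log n)}{\log n},\qquad \rho_k^-=\gamma^{(m+1)/2}\rho_k^+ .$$
If $k\ge n^\varepsilon$, then $\varepsilon\le\gamma\le2$, so the two thresholds have the same order. For large $n$, $\rho_k^-$ decreases in $k$. Hence, uniformly in $k$,
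$$\rho_k^-=o(1),\qquad(\rho_k^-)^2N\ge c\,n\log n.\tag{1}$$

**Earlier work.** For $m=2$, the statistical threshold is $\rho^2\sim4\log n/n$ (Ganassali, 2020; Wu et al., 2022), and polynomial time suffices at constant $\rho$ (Ding and Li, 2022). Evidence of hardness at small $\rho$ comes from low-degree polynomials, through a count of unlabeled graphs (Mao et al., 2024; Ding et al., 2023). Massoulié et al. (2026) analyze particular least-squares relaxations, and O'Donnell et al. (2014) prove sum-of-squares gaps for specially constructed graphs. We know of no published size lower bound for general relaxations in the correlated Wigner model, even for $m=2$.

Lower bounds for general semidefinite relaxations go back to Lee et al. (2015). Kothari and Lin (2026) and the preprint arXiv:2612.35578 obtain nearly exponential and exponential bounds for combinatorial problems using noise and bounded independence. Our signed weights are the pseudo-calibration of Barak et al. (2019), which Brown-Cohen and Raghavendra (2019) applied to general linear programs on random instances. The principle that low-degree hardness should imply semidefinite hardness is not ours either; see Hopkins et al. (2017). We prove the version needed here, which loses only a constant factor when $k\ge n^\varepsilon$. The positive result averages over small subsets, as in de la Vega and Kenyon-Mathieu (2007).

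**Standard inequalities.** For matrices, $\|\cdot\|_p$ is the Schatten norm and $X_-\succeq0$ is the negative part of a symmetric matrix $X$.

- **(F1)** If $X,Y\succeq0$ and $t\ge1$, then $\operatorname{tr}(YXY)^t\le\operatorname{tr}(X^tY^{2t})$ (Lieb and Thirring, 1976).
- **(F2)** If $1/p+1/q=1$, then $\operatorname{tr}XY\le\|X\|_p\|Y\|_q\le\|X\|_p^p/p+\|Y\|_q^q/q$ (Hölder and Young).
- **(F3)** For a standard Gaussian vector $g$, $\mathbb P(|g^\top Mg-\operatorname{tr}M|>t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\,t/\|M\|_{op}\})$ (Rudelson and Vershynin, 2013).
- **(F4)** If $f$ is $r$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ beyond $t$ has probability at most $e^{-t^2/2r^2}$. If $f$ is also convex and $y$ is a uniform sign vector, then $\operatorname{Var}f(y)\le4r^2$ (Boucheron et al., 2013).

## 2 Positive phase transition result

**Theorem 1** (Achievability). *There is $C_0=C_0(m)$ with the following property. If $k\le n$ and $\rho\ge C_0\rho_k^+$, then with probability $1-O(1/n)$, the permutation $\pi^*$ is the unique maximizer of $\langle v(\mu),\mathcal B\rangle$ over $P_k$.*

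*Proof of Theorem 1.* By Proposition 1, with this probability every $\mu\in P_k$ satisfies
$$\langle\mathcal A^{\pi^*}-v(\mu),\mathcal B\rangle\ge(c\rho-C\rho_k^+)\,n^{m-1}d_\mu .$$
For large $C_0$, the right side is positive unless $d_\mu=0$, that is, unless $\mu=\pi^*$. $\square$

The conclusion passes to every subset of $P_k$ that contains the permutations. At $k=n$ the program is the MLE, and the condition has the form conjectured by Hu.

## 3 Negative phase transition results

Both theorems in this section rest on Proposition 6. It provides a number $\alpha\asymp\rho_k^-$ and an event $\mathcal E$, determined by $\mathcal A$, of probability $1-o(1)$. On $\mathcal E$,
$$\mathbb E_\pi\,h_K(z+s\mathcal A^\pi)\le\mathbb E_{\mathcal G}\,h_K\!\Big(z+\frac s\alpha\mathcal G\Big)+\frac{sN}{\log n}\tag{2}$$
for all $z\in\mathbb R^N$, all $s>0$, and all nonempty $K$ of size at most $n^{3k}+N+1$ in the centered ball of radius $\sqrt N\log n$. Here $\pi$ is uniform and $\mathcal G$ is standard Gaussian. Thus a small program gains essentially no more from a planted signal of strength $s$ than from pure noise of strength $s/\alpha$.

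**Theorem 2** (Converse for all semidefinite relaxations). *There is $c_0=c_0(m)>0$ with the following property. Let $1\le k\le n$ and $0\le\rho\le c_0\rho_k^-$. For every $\mathcal A\in\mathcal E$, every relaxation $K$ of size at most $n^k$, and every $\pi^*$,*
$$\mathbb P\Big(h_K(\mathcal B)\ge\langle\mathcal A^{\pi^*},\mathcal B\rangle+c_0\rho_k^-N\ \Big|\ \mathcal A\Big)\ge1-2e^{-c_0(\rho_k^-)^2N}.$$

*Proof of Theorem 2.* Intersect $K$ with the ball of radius $\|\mathcal A\|\le\sqrt{2N}$. This keeps every $\mathcal A^\pi$, does not increase $h_K$, and adds $N+1$ to the size. Now $h_K$ is $\|\mathcal A\|$-Lipschitz.

Apply (2) with $z=0$ and $s=\alpha$. Since $h_K(\mathcal A^\pi)\ge\|\mathcal A\|^2=(1+o(1))N$ on $\mathcal E$, we obtain $\mathbb Eh_K(\mathcal Z)\ge\alpha N/2$. By (F4), outside an event of probability $2e^{-\alpha^2N/400}$,
$$h_K(\mathcal Z)\ge0.4\,\alpha N,\qquad\langle\mathcal A^{\pi^*},\mathcal Z\rangle\le0.1\,\alpha N.$$
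For $\rho\le\alpha/100$, it follows that
$$h_K(\mathcal B)-\langle\mathcal A^{\pi^*},\mathcal B\rangle\ge0.3\sqrt{1-\rho^2}\,\alpha N-2\rho\|\mathcal A\|^2\ge\alpha N/5 .$$
The claim follows from $\alpha\asymp\rho_k^-$. $\square$

By a union bound, exactness still fails with high probability if $K$ is chosen after seeing $\mathcal B$, from a list of $\exp(c_0(\rho_k^-)^2N/2)$ relaxations prepared from $\mathcal A$.

**Corollary 1** (Optimal size). *Fix $\varepsilon>0$, and suppose $C_0^2\log n/n^{m-1}\le\rho^2\le n^{-\varepsilon}$. The least size of a relaxation $K(\mathcal A)$ that is exact with probability at least $1/2$ is*
$$n^{\Theta\left((\log n/\rho^2)^{1/(m-1)}\right)},$$
*with constants depending only on $m$ and $\varepsilon$. A linear program attains this bound. Separately, if $\rho^2\le(\log n)^{-m}$, every polynomial-size relaxation is exact with probability $o(1)$.*

*Proof of Corollary 1.* Put $k_\rho=(\log n/\rho^2)^{1/(m-1)}$. For the upper bound, apply Theorem 1 with $k=\lceil C_0^{2/(m-1)}k_\rho\rceil\le n$. For the lower bound, take $k=\lfloor c'k_\rho\rfloor$. Then $\gamma\ge\varepsilon/m$, so Theorem 2 applies when $c'=c'(m,\varepsilon)$ is small. For the last statement, $(\rho_k^-)^2(\log n)^m\to\infty$ for every fixed $k$. $\square$

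A relaxation that is not exact could still have its optimum close to $\pi^*$. The next theorem excludes this for the two standard hierarchies.

**Theorem 3** (Vanishing overlap). *Fix $\varepsilon>0$ and let $n^\varepsilon\le k\le n$. Let $Q\subset P_k$ be a nonrandom compact set of size at most $n^{3k}$ that contains the permutations. If $\pi^*$ is uniform and $0<\rho=o(\rho_k^+)$, then*
$$\max\Big\{\operatorname{ov}(\hat\mu):\ \hat\mu\in\arg\max_{\mu\in Q}\langle v(\mu),\mathcal B\rangle\Big\}\to0\quad\text{in probability.}$$

*Proof of Theorem 3.* Let $K=v(Q)$. On $\mathcal E$, all entries of $\mathcal A$ are at most $\log n$ in absolute value, so (2) applies to $K$.

Proposition 1 at correlation $0$ gives $h_K(\mathcal Z)\le C\rho_k^+N$ with probability $1-o(1)$. For all $\mathcal A$ outside a set of probability $o(1)$, this bound therefore has conditional probability at least $1/2$. Then (F4) gives
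$$0\le\tau:=\mathbb E[h_K(\mathcal Z)\mid\mathcal A]\le C\rho_k^+N .$$
Proposition 1 at correlation $1$ concerns $\mathcal A$ alone. It gives, for all $\pi^*$ and all $\mu\in P_k$,
$$N-d_\mu^E\le\langle v(\mu),\mathcal A^{\pi^*}\rangle+o(N).\tag{3}$$
Fix $\mathcal A\in\mathcal E$ with both properties.

Put $s=\rho/\sqrt{1-\rho^2}$. Every maximizer $\hat\mu$ also maximizes $\langle v(\mu),\mathcal Z+s\mathcal A^{\pi^*}\rangle$. Hence
$$\langle v(\hat\mu),\mathcal A^{\pi^*}\rangle\le\Xi:=\frac{h_K(\mathcal Z+2s\mathcal A^{\pi^*})-h_K(\mathcal Z+s\mathcal A^{\pi^*})}{s}.$$
By (2) and the homogeneity of $h_K$,
$$\mathbb Eh_K(\mathcal Z+2s\mathcal A^{\pi^*})\le\tau\sqrt{1+4s^2/\alpha^2}+2sN/\log n .$$
On $\mathcal E$ we have $\|\mathbb E_\pi\mathcal A^\pi\|\le\log n$, so Jensen's inequality gives
$$\mathbb Eh_K(\mathcal Z+s\mathcal A^{\pi^*})\ge\tau-s\sqrt N\log^2n.$$
Since $\alpha$ has the order of $\rho_k^+$ for $k\ge n^\varepsilon$,
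$$\mathbb E\,\Xi\le2s\tau/\alpha^2+3N/\log n=o(N).$$

Finally, draw a uniform $k$-set $V$ and $\phi\sim\hat\mu_V$, and let $f$ count the correctly matched points of $V$. Then $\mathbb Ef/k=\operatorname{ov}(\hat\mu)$. By Jensen's inequality and (3),
$$\binom nm\Big(\operatorname{ov}(\hat\mu)-\frac mk\Big)_+^m\le\binom nm\frac{\mathbb E\binom fm}{\binom km}\le N-d^E_{\hat\mu}\le\Xi+o(N).$$
The right side is nonnegative, does not depend on $\hat\mu$, and has mean $o(N)$. Markov's inequality completes the proof. $\square$

## 4 Useful Propositions

Proposition 1 controls the local linear program. Propositions 2–6 establish (2).

**Proposition 1** (Uniform concentration on $P_k$). *Let $k\le n$ satisfy $\rho_k^+\le1$, and let $0\le\rho\le1$. Every $\mu\in P_k$ has $d_\mu^E\ge cn^{m-1}d_\mu$. With probability $1-O(1/n)$, all $\mu\in P_k$ satisfy*
$$\big|\langle\mathcal A^{\pi^*}-v(\mu),\mathcal B\rangle-\rho\,d_\mu^E\big|\le C\rho_k^+n^{m-1}d_\mu .\tag{4}$$

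*Proof of Proposition 1.* Relabel $\mathcal B$ so that $\pi^*$ is the identity. The assumption forces $k\ge2m$ for large $n$. Let $V$ be a uniform $k$-set, and put
$$t_{\boldsymbol\omega}=\mathbb P(\boldsymbol\omega\subset V),\qquad t=\binom km\Big/\binom nm\asymp(k/n)^m.$$
Then $t\le t_{\boldsymbol\omega}$, with equality when $\boldsymbol\omega$ has distinct elements. Let $j(\phi)$ count the points moved by an injection $\phi:V\to[n]$. Consistency gives $\mathbb E_V\mathbb E_{\mu_V}j=(k/n)d_\mu$, and $\mathbb E_{\mu_V}j\le d_\mu$ for each $V$.

If $\phi(i)\ne i$, then $\phi$ moves every $m$-subset of $V$ that contains $i$ and omits $\phi(i)$. So it moves at least $\frac jm\binom{k-2}{m-1}\ge cjk^{m-1}$ of the $m$-subsets. Averaging and dividing by $t$ proves the first claim.

Next, define
$$X(V,\phi)=\sum_{\boldsymbol\omega\subset V:\ \phi\circ\boldsymbol\omega\ne\boldsymbol\omega}\frac t{t_{\boldsymbol\omega}}\big[\mathcal B_{\boldsymbol\omega}(\mathcal A_{\boldsymbol\omega}-\mathcal A_{\phi\circ\boldsymbol\omega})-\rho\big].$$
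The left side of (4) equals $t^{-1}|\mathbb E_V\mathbb E_{\mu_V}X|$. For fixed $(V,\phi)$, the variable $X$ is a centered quadratic form in $(\mathcal A,\mathcal Z)$. It has at most $jk^{m-1}$ summands, and each Gaussian coordinate occurs in at most two of them. Its matrix therefore has operator norm at most $C$ and squared Frobenius norm at most $Cjk^{m-1}$.

Call $V$ *bad* if $|X(V,\phi)|>C'\rho_k^+j(\phi)k^{m-1}$ for some $\phi$. By (F3) and $\rho_k^+\le1$, a given $\phi$ satisfies this inequality with probability at most $2n^{-cC'j}$. At most $n^{2j}$ injections move $j$ points. For large $C'$, each $V$ is thus bad with probability at most $n^{-m-3}$.

With probability $1-O(1/n)$, the fraction of bad sets is at most $n^{-m-2}$, and all entries of $\mathcal A,\mathcal B$ are at most $\log n$ in absolute value. On this event, for every $\mu$,
$$\mathbb E_V\mathbb E_{\mu_V}|X|\le k^{m-1}d_\mu\Big(C'\rho_k^+\frac kn+\frac{3\log^2n}{n^{m+2}}\Big)\le C\rho_k^+\frac{k^m}{n}d_\mu .$$
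Dividing by $t$ gives (4). $\square$

**Proposition 2** (The number of invariant edge sets). *For a uniform permutation $\sigma$ of $[n]$, let $g_j$ be the expected number of $\sigma$-invariant sets of $j$ edges. For all $j\ge1$,*
$$g_j\le\Big(\frac{Cj^{m-1}}{\log^m(j+1)}\Big)^j .$$

*Proof of Proposition 2.* Let $e(\sigma)$ count the edges fixed by $\sigma$, including Hu's exchange edges. We bound invariant sets by invariant multisets. These are counted by the character of the $j$-th symmetric power, so
$$g_j\le\frac1{j!}\sum_{\nu\in S_j}\mathbb E\prod_{\text{cycles }O\text{ of }\nu}e(\sigma^{|O|}).$$

If $\sigma^\ell$ fixes an edge, it permutes the support of that edge. Then $\sigma^{L}$, with $L=\ell\,m!$, fixes the support pointwise. Writing $c_i$ for the number of $i$-cycles of $\sigma$, we get
$$e(\sigma^\ell)\le\Big(L\sum_{i\le L}c_i\Big)^m.$$
The $a$-th factorial moment of $c_i$ is at most $i^{-a}\le1$. Hence $\mathbb Ec_i^a$ is at most the $a$-th Bell number, which is at most $(a/\log(a+1))^a$ (Berend and Tassa, 2010). Minkowski's inequality with $a=mj$ gives
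$$\|e(\sigma^\ell)\|_{L^j}\le\Big(\frac{L^2mj}{\log(mj+1)}\Big)^m\le C^\ell\kappa,\qquad\kappa=\Big(\frac j{\log(j+1)}\Big)^m .$$
Each product has at most $j$ factors, so Hölder's inequality yields
$$g_j\le\frac{C^j}{j!}\sum_{\nu\in S_j}\kappa^{\#\text{cycles}(\nu)}=C^j\,\frac{\kappa(\kappa+1)\cdots(\kappa+j-1)}{j!}.$$
The claim follows from $j\le C\kappa$ and $j!\ge(j/e)^j$. $\square$

In the next three propositions, $S,T$ range over subsets of $[N]$, the vector $y$ is uniform on $\{\pm1\}^N$, and $y^S=\prod_{i\in S}y_i$.

**Proposition 3** (Hypercontractivity for the negative part). *Let $p\ge2$, $0<\theta\le1$ and $\eta=\theta/(4\sqrt p)$. For symmetric matrices $F_S$ of a common dimension, let $\mathbf H$ be the block matrix with blocks $\mathbf H_{S,T}=\theta^{|S|+|T|}F_{S\triangle T}$. Then*
$$\mathbb E_y\Big\|\Big(\sum_S\eta^{|S|}y^SF_S\Big)_-\Big\|_p^p\le\|\mathbf H_-\|_p^p .$$

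As in the usual matrix hypercontractive inequality (Ben-Aroya et al., 2008), we prove a two-point inequality and iterate it.

*Proof of Proposition 3.* Write $\mathbb E_\pm$ for the average over two signs. We claim that for symmetric $X,\Delta$,
$$\mathbb E_\pm\|(X\pm\eta\Delta)_-\|_p^p\le\|Z_-\|_p^p,\qquad Z=\begin{pmatrix}X&\theta\Delta\\ \theta\Delta&\theta^2X\end{pmatrix}.\tag{5}$$
Applying (5) to one coordinate $y_i$ replaces the factors $1$ and $\eta y_i$ by the tensor factors $\left(\begin{smallmatrix}1&0\\0&\theta^2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&\theta\\ \theta&0\end{smallmatrix}\right)$. After all $N$ coordinates, the resulting matrix is $\mathbf H$. So it suffices to prove (5).

Let $q=p/(p-1)\le2$. Take positive definite matrices $Q_+,Q_-$ and write them as $Q_\pm=Q\pm H$. In this proof, the subscripts on $Q,P,W$ are labels and do not denote positive or negative parts.

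*Step 1: a common factor.* Put $P_\pm=Q\pm\eta H$, so that $(1-\eta)Q\preceq P_\pm\preceq(1+\eta)Q$. The positive definite matrix
$$G=P_-^{-1/2}\big(P_-^{1/2}P_+P_-^{1/2}\big)^{1/2}P_-^{-1/2}$$
satisfies $GP_-G=P_+$. Testing this identity on eigenvectors of $G$ shows that its eigenvalues lie in $[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]$. Define
$$Y=\eta^{-1}(G-I)(G+I)^{-1},\qquad M=\tfrac14(I+G)P_-(I+G).$$
The matrix $M$ is the Bures–Wasserstein midpoint of $P_+$ and $P_-$. We have $\|Y\|_{op}\le1$ and $(I\pm\eta Y)M(I\pm\eta Y)=P_\pm$. Therefore
$$Q=M+\eta^2YMY,\qquad H=MY+YM.$$
With $\epsilon=\eta/\theta$, set
$$\mathbf Q=\begin{pmatrix}I\\ \epsilon Y\end{pmatrix}M\begin{pmatrix}I&\epsilon Y\end{pmatrix}\succeq0.$$
Direct multiplication gives
$$\operatorname{tr}(\mathbf QZ)=\operatorname{tr}(QX)+\eta\operatorname{tr}(H\Delta)=\mathbb E_\pm\operatorname{tr}\big(Q_\pm(X\pm\eta\Delta)\big).\tag{6}$$

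*Step 2: comparison of norms.* Let $a=\operatorname{tr}M^q$ and $b=\operatorname{tr}(M^qY^2)$. The nonzero eigenvalues of $\mathbf Q$ are those of $(I+\epsilon^2Y^2)^{1/2}M(I+\epsilon^2Y^2)^{1/2}$. By (F1),
$$\operatorname{tr}\mathbf Q^q\le\operatorname{tr}\big(M^q(I+\epsilon^2Y^2)^q\big)\le a+3\epsilon^2b=a+\frac{3b}{16p}.\tag{7}$$

For a bound in the other direction, put $u=1/(4p)$ and $W_\pm=(I\pm uY)M^{q-1}(I\pm uY)$. For $|t|\le1$ we have $\mathbb E_\pm(1\pm ut)^{2p}\le\cosh(t/2)\le1+t^2/4$. Thus (F1) gives
$$\mathbb E_\pm\operatorname{tr}W_\pm^p\le a+b/4.$$
Since $Q\succeq M$, and a product of two positive semidefinite matrices has nonnegative trace,
$$\begin{aligned}\mathbb E_\pm\operatorname{tr}(Q_\pm W_\pm)&=\operatorname{tr}(QM^{q-1})+u^2\operatorname{tr}(QYM^{q-1}Y)+2ub+2u\operatorname{tr}(MYM^{q-1}Y)\\&\ge a+\frac b{2p}.\end{aligned}$$
By (F2),
$$a+\frac b{2p}\le\frac1q\,\mathbb E_\pm\operatorname{tr}Q_\pm^q+\frac1p\Big(a+\frac b4\Big).$$
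Together with (7), this yields
$$\operatorname{tr}\mathbf Q^q\le a+\frac b{4p}\le\mathbb E_\pm\operatorname{tr}Q_\pm^q.\tag{8}$$

*Step 3: duality.* By (6), (8) and (F2),
$$-\mathbb E_\pm\operatorname{tr}\big(Q_\pm(X\pm\eta\Delta)\big)\le\operatorname{tr}(\mathbf QZ_-)\le\big(\mathbb E_\pm\operatorname{tr}Q_\pm^q\big)^{1/q}\|Z_-\|_p .$$
The inequality between the outer terms extends by continuity to positive semidefinite $Q_\pm$. Taking $Q_\pm=((X\pm\eta\Delta)_-)^{p-1}$ proves (5). $\square$

**Proposition 4** (Norms of the blocks). *Let $p\ge2$ and $N^{1/p}\le\lambda$. Suppose $\sum_{|S|=j}\|F_S\|_F^2\le R^2\lambda^{2j}$ for all $j\le a+b$. Then*
$$\big\|(F_{S\triangle T})_{|S|=a,\,|T|=b}\big\|_p\le2R(2\lambda)^{a+b}.$$

*Proof of Proposition 4.* Split the matrix according to $i=|S\cap T|$. Let $B_i$ have blocks $F_{S'\cup T'}\mathbb 1\{S'\cap T'=\emptyset\}$, for $|S'|=a-i$ and $|T'|=b-i$. Then
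$$\|B_i\|_p\le\|B_i\|_F\le R(\sqrt2\,\lambda)^{a+b-2i}.$$
Let $I_i$ be the identity matrix indexed by $i$-subsets, so that $\|I_i\|_p\le N^{i/p}\le\lambda^{2i}$. The map
$$\iota_a:e_S\mapsto\sum_{O\subset S,\ |O|=i}e_{S\setminus O}\otimes e_O$$
has orthogonal columns and operator norm at most $2^{a/2}$. The part of the matrix with $|S\cap T|=i$ equals $\iota_a^\top(B_i\otimes I_i)\iota_b$. Its norm is therefore at most $2^{-i}R(2\lambda)^{a+b}$. Summing over $i$ proves the claim. $\square$

**Proposition 5** (Comparison with random signs). *Let $x$ be a finitely supported random vector in $[-1,1]^N$. Let $R\ge1$, $p\ge2$, $N^{1/p}\le\lambda$, and let $J$ be an integer with $4^J\ge6RDN^2$. Suppose*
$$\sum_{|S|=j}(\mathbb Ex^S)^2\le R^2\lambda^{2j}\qquad\text{for }j\le4J.\tag{9}$$
*Put $\eta=1/(64\lambda\sqrt p)$. For every nonempty $K$ of size at most $D$ in the centered ball of radius $r>0$, and every $z\in\mathbb R^N$,*
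$$\mathbb E_xh_K(z+\eta x)\le\mathbb E_yh_K(z+y)+12\sqrt R\,r .$$

*Proof of Proposition 5.* *Step 1: weighted moments.* Given $x$, draw independent signs $\xi_i$ with means $x_i$. The Gram matrix of $(\xi^S)_{|S|=j}$ has entries $\mathbb Ex^{S\triangle T}$. For $j\le2J$, Proposition 4 bounds its operator norm by $2R(2\lambda)^{2j}$. Since $\mathbb E[u(x)x^S]=\mathbb E[u(x)\xi^S]$, Cauchy–Schwarz gives, for every real function $u$,
$$\sum_{|S|=j}\big(\mathbb E[u(x)x^S]\big)^2\le2R(2\lambda)^{2j}\,\mathbb Eu^2\qquad(j\le2J).\tag{10}$$

*Step 2: signed combinations of solutions.* For each $x$ in the support, choose $v_x\in K$ with $\langle v_x,z+\eta x\rangle\ge h_K(z+\eta x)-r$. Put $f(y)=h_K(z+y)$. The slack
$$\psi(x,y)=f(y)-\langle v_x,z+y\rangle$$
lies in $[0,5r\sqrt N]$.

Choose a feasible matrix that maps to $v_x$, and append a $1\times1$ block equal to $1$. Restrict these matrices to the range of their mean, and conjugate them by its inverse square root. This gives matrices $U_x\succeq0$ of dimension at most $2D$ with $\mathbb EU_x=I$. For every real function $w$,
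$$\mathbb E_x[w(x)U_x]\succeq0\quad\Longrightarrow\quad\mathbb E_x[w(x)\psi(x,y)]\ge0\ \text{ for all }y.\tag{11}$$
Indeed, the appended block gives $\mathbb Ew\ge0$. If $\mathbb Ew>0$, the affine combination of the original matrices with weights $w/\mathbb Ew$ is feasible, so $\mathbb E[wv_x]/\mathbb Ew\in K$. The case $\mathbb Ew=0$ follows by adding a positive constant to $w$ and letting it tend to zero.

*Step 3: the weights.* Let $\chi(x)=\mathbb 1\{\operatorname{tr}U_x\le2DN\}$, so that $\mathbb P(\chi=0)\le1/N$. Define
$$L(x,y)=\sum_{|S|\le2J}\eta^{|S|}x^Sy^S,\qquad F_S=\mathbb 1\{|S|\le2J\}\,\mathbb E[\chi(x)\,x^SU_x].$$
Applying (10) entrywise gives $\sum_{|S|=j}\|F_S\|_F^2\le R_1^2(2\lambda)^{2j}$ for all $j$, where $R_1=2DN\sqrt{2R}$.

Form the matrix $\mathbf H$ of Proposition 3 with $\theta=1/(16\lambda)$. Its corner $|S|,|T|\le J$ equals $\mathbb E[\chi\,\zeta\zeta^\top\otimes U_x]$, where $\zeta_S=\theta^{|S|}\xi^S$. This corner is positive semidefinite, so by eigenvalue monotonicity $\|\mathbf H_-\|_p$ is at most the norm of the rest of $\mathbf H$. Proposition 4 then gives
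$$\|\mathbf H_-\|_p\le\sum_{\max(a,b)>J}2R_1(4\lambda\theta)^{a+b}\le2R_14^{-J}\le1/N.$$

Let $\delta(y)$ be the operator norm of the negative part of $\mathbb E_x[\chi L\,U_x]=\sum_S\eta^{|S|}y^SF_S$. Proposition 3 gives $\mathbb E\delta\le1/N$. For each $y$, the weights $w=\chi L+\delta(y)$ satisfy the hypothesis of (11). Hence
$$\mathbb E_{x,y}[\chi L\psi]\ge-5r\sqrt N\,\mathbb E\delta\ge-5r.\tag{12}$$

*Step 4: evaluation.* We have $\mathbb E_yL=1$ and $\mathbb E_y[Ly]=\eta x$. The function $\bar L(y)=\mathbb E_x[\chi L]$ has mean $\mathbb E\chi$, and (10) gives $\mathbb E\bar L^2\le4R$. By (F4) and Cauchy–Schwarz,
$$\mathbb E[\bar Lf]\le\mathbb E\chi\,\mathbb Ef+4\sqrt R\,r.$$
Substituting into (12),
$$\mathbb E_x\big[\chi\,(\langle v_x,z+\eta x\rangle-\mathbb Ef)\big]\le4\sqrt R\,r+5r.$$
Replacing the inner product by $h_K(z+\eta x)$ costs at most $r$. Removing $\chi$ costs at most $2r\sqrt N\,\mathbb P(\chi=0)\le2r$. The total is at most $12\sqrt R\,r$. $\square$

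**Proposition 6** (Comparison for Gaussian tensors). *For $1\le k\le n$, there are a number $\alpha\asymp\rho_k^-$ and an event $\mathcal E$, determined by $\mathcal A$ and of probability $1-o(1)$, on which*
$$\big|\|\mathcal A\|^2-N\big|\le\frac N{\log n},\qquad\max_{\boldsymbol\omega}|\mathcal A_{\boldsymbol\omega}|\le\log n,\qquad\|\mathbb E_\pi\mathcal A^\pi\|\le\log n,$$
*and (2) holds for all $z$, all $s>0$, and all nonempty $K$ of size at most $D=n^{3k}+N+1$ in the centered ball of radius $r=\sqrt N\log n$.*

*Proof of Proposition 6.* The first two bounds are standard Gaussian estimates. The third holds with high probability because $\mathbb E_\pi\mathcal A^\pi$ is the projection of $\mathcal A$ onto the permutation-invariant tensors, a space of dimension at most $C$.

Put $R=\log n$ and $J=\lceil C_1k\log n\rceil$, with $C_1$ large enough that $4^J\ge6RDN^2$. Define $\Lambda>0$ by
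$$\Lambda^4=C_2\,J^{m-1}/\log^mJ.$$
For large $C_2$, Proposition 2 gives $g_j\le\Lambda^{4j}$ for all $j\le4J$.

Let $\bar{\mathcal A}$ be $\mathcal A$ with each entry clipped to $[-\Lambda,\Lambda]$. Then $\mathbb E\|\mathcal A-\bar{\mathcal A}\|^2\le Ne^{-\Lambda^2/2}$ and $\Lambda^2\ge(\log n)^{1/3}$. So with probability $1-o(1)$,
$$\|\mathcal A-\bar{\mathcal A}\|\le\sqrt N/\log^3n.\tag{13}$$

Take $x=\bar{\mathcal A}^\pi/\Lambda$ with $\pi$ uniform. The entries of $\bar{\mathcal A}$ are independent and centered, with variance at most $1$. Thus, for independent uniform $\pi,\pi'$ and $j\le4J$,
$$\mathbb E_{\mathcal A}\sum_{|S|=j}(\mathbb E_\pi x^S)^2\le\Lambda^{-2j}\sum_{|S|=j}\mathbb P(\pi S=\pi'S)=\Lambda^{-2j}g_j\le\Lambda^{2j}.$$
By Markov's inequality and a union bound over $j$, condition (9) holds with $\lambda=2\Lambda$, except with probability $2/R^2$. Let $\mathcal E$ be the intersection of all the events above.

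Choose $p=\max\{2,\log N/\log\lambda\}$. Since $\log\lambda\asymp\log J\asymp\gamma\log n$, we have $p\asymp1/\gamma$. In Proposition 5 we then have $\eta x=\beta\bar{\mathcal A}^\pi$, where
$$\beta=\frac1{128\Lambda^2\sqrt p},\qquad\beta^2\asymp\frac{\gamma\,(\gamma\log n)^m}{(k\log n)^{m-1}}=(\rho_k^-)^2 .$$
Apply that proposition at the point $\beta z/s$, multiply by $s/\beta$, and undo the clipping:
$$\mathbb E_\pi h_K(z+s\mathcal A^\pi)\le\mathbb E_yh_K(z+sy/\beta)+sr\Big(\frac{12\sqrt R}\beta+\|\mathcal A-\bar{\mathcal A}\|\Big).$$
By (1) and (13), the last term is at most $sN/\log n$.

Finally, set $\alpha=\beta\,\mathbb E|\mathcal G_{\boldsymbol\omega}|$ and realize $y$ as the vector of signs of $\mathcal G$. Then $\mathbb E[\mathcal G/\alpha\mid y]=y/\beta$, and Jensen's inequality gives (2). $\square$
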